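# Limits of convex reformulation for biologically-based IMRT optimisation with non-uniform fractionation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex reformulation of biologically-based intensity-modulated radiation therapy (IMRT) optimisation uses one fluence map for all $n$ fractions. Different maps can give better plans, but the problem is then nonconvex. We determine its worst-case approximability under the linear-quadratic (LQ) model. Loss is measured by the factor by which the tumour dose of a plan that respects the normal tissue bounds must be raised to meet an attainable prescription. The equal-fraction problem achieves the factor $\sqrt n$. It is convex for prescriptions on the minimum biologically effective dose (BED), and for the LQ-Poisson tumour control probability (TCP) if $\alpha^2n>2\beta$. We prove, for every $n\ge2$ and all positive rational LQ parameters, that no polynomial-time method achieves a smaller constant unless P = NP. For a fixed minimum-BED prescription, the exact threshold is the ratio of the isoeffective total doses in $n$ fractions and in one fraction. Without any complexity assumption, we obtain the same lower bounds for polynomial-size conic relaxations that do not depend on the delineation, for TCP and an organ with a finite volume exponent. The hard instances use a large fixed number of idealised coplanar parallel beams, scattered tumour and organ voxels, and a sufficiently large sparing factor.

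**Keywords:** Radiotherapy, fluence map optimisation, spatiotemporal fractionation, convex optimisation, hardness of approximation

## 1. Introduction

Radiobiological plan evaluation criteria are usually nonconvex functions of dose. Romeijn, Dempsey & Li (2004) showed that increasing transformations often make them convex while leaving the Pareto optimal plans unchanged. Hoffmann, den Hertog, Siem, Kaanders & Huizenga (2008) extended this approach to the LQ model, and so brought the dose-per-fraction effect within reach of convex optimisation. Conic formulations and approximations of such criteria were given by ten Eikelder et al. (2021). Saberian, Ghate & Kim (2017) used convex programming to choose the number of fractions as well.

These models repeat a single fluence map. Unkelbach, Zeng & Engelsman (2013) and Unkelbach & Papp (2015) found that this restriction has a cost. With different maps, each part of the tumour can receive most of its dose in a few fractions, while the normal tissue dose stays evenly spread over the course. This is known as *spatiotemporal fractionation*.

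The resulting problem is nonconvex. Gaddy, Yıldız, Unkelbach & Papp (2018), whose work is the closest to ours, combined local optimisation with a semidefinite relaxation that bounds the achievable benefit. They also observed that symmetry between the fractions rules out convexity in the fluence variables. This leaves open whether a compact convex formulation exists in other variables, and whether any efficient method can be guaranteed to recover part of the benefit. We know of no earlier approximation threshold for this problem.

We answer both questions in the worst case. An elementary averaging argument gives a guarantee for the equal-fraction problem of Hoffmann et al. (2008). Our main result is that no polynomial-time method has a better guarantee, unless P = NP. It is NP-hard to distinguish an instance that admits ideal spatiotemporal fractionation from one in which nothing noticeably improves on a single open field. We also prove, unconditionally, that a broad class of compact convex relaxations fails to make this distinction.

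## 2. Mathematical definitions

### 2.1. Plans with fraction-dependent fluence

A *plan* $\mathbf W=(\mathbf w^1,\dots,\mathbf w^n)$ consists of $n\ge2$ nonnegative vectors of bixel weights. Fraction $t$ delivers the dose $\mathbf d^t=\mathbf P\mathbf w^t$, where the dose deposition matrix $\mathbf P$ is nonnegative. For a voxel $k$ in a tissue with $\alpha/\beta$ ratio $\rho$,

$$
D_k=\sum_t d_k^t,\qquad Q_k=\sum_t(d_k^t)^2,\qquad \mathrm{BED}_k=D_k+Q_k/\rho. \tag{1}
$$

We write $\rho_T$ for the ratio of the tumour and $\rho_O$ for that of an organ at risk (OAR). A plan has *equal fractions* if $\mathbf w^1=\dots=\mathbf w^n$. All fixed model parameters are positive and rational.

### 2.2. Treatment plan evaluation criteria

Let $v_k$ be the relative voxel volumes within a structure. The LQ-Poisson model for a tumour with $N_0$ clonogenic cells is

$$
\mathrm{TCP}(\mathbf W)=\exp[-N_0\overline{\mathrm{SF}}(\mathbf W)],\qquad
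\overline{\mathrm{SF}}(\mathbf W)=\sum_kv_k\,e^{-\alpha\,\mathrm{BED}_k}.
$$

A uniform total dose $D$ in $m$ equal fractions gives the surviving fraction $\mathrm{SF}_m(D)=e^{-\alpha D-\beta D^2/m}$.

A *prescription at level* $B>0$ is either the *minimum-BED prescription* $\min_k\mathrm{BED}_k\ge B$, or the *TCP prescription* $\overline{\mathrm{SF}}\le e^{-\alpha B}$. The first implies the second.

For an OAR we use either of the following criteria:

$$
\mathrm{gEUBED}_a=\Big[\sum_kv_k\mathrm{BED}_k^a\Big]^{1/a}\quad(1\le a\le\infty),
\qquad
g^{-1}\Big(\sum_kv_k\,g(\mathrm{BED}_k)\Big). \tag{2}
$$

Here $g(x)=-\ln[1-\exp(-sN_0e^{-\alpha x})]$ is formed with the parameters of the organ, and $s$ is its relative seriality. These criteria are increasing transformations of the fractionation-corrected Lyman–Kutcher–Burman and Relative Seriality complication probabilities, respectively (Hoffmann et al. 2008).

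Both criteria are nondecreasing in each $\mathrm{BED}_k$, and both equal $b$ for a uniform BED of $b$. By Jensen's inequality, both are at least the mean BED. Indeed, $g$ is increasing and convex, because $g'(x)=\alpha y/(e^y-1)$ with $y=sN_0e^{-\alpha x}$.

### 2.3. Planar instances

Our lower bounds hold for a simple dose model without attenuation or scatter. Voxels are the points of the grid $\Omega=\{1,\dots,q\}^2$. There are $J$ parallel beams. The bixels of beam $j$ are the lines on which $\pi_j(p)=p_1+jp_2$ is constant, and weights $w_j(x)$ produce

$$
d(p)=\sum_{j=1}^Jw_j(\pi_jp). \tag{3}
$$

A *delineation* is a pair of disjoint nonempty sets $T,O\subset\Omega$, the tumour and a single OAR. Voxels within a structure have equal volume, and averages over the structures are written $\langle\cdot\rangle_T$ and $\langle\cdot\rangle_O$.

A tumour voxel receives $d(p)$. An OAR voxel receives $\sigma d(p)$, where $\sigma>0$ is a fixed *sparing factor*, which is allowed to exceed 1. For $\sigma=1$, the matrix $\mathbf P$ is a point–line incidence matrix.

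## 3. Methods

### 3.1. Measuring the loss

We measure distance from the Pareto efficient frontier by a dose-modifying factor. This measure is unaffected by increasing transformations of the criteria.

**Definition 1.** *Let a prescription and upper bounds on OAR criteria (2) be given. A plan $\mathbf W$ is $\theta$-feasible if $\mathbf W$ satisfies the OAR bounds and $\theta\mathbf W$ satisfies the prescription. A method has guarantee $\theta\ge1$ if it returns a $\theta$-feasible plan whenever a 1-feasible plan exists.*

### 3.2. Convex relaxations

By (1), a plan enters the criteria only through the totals $D_k$ and the sums of squares $Q_k$. All prescriptions and bounds above are convex in these quantities. It is therefore natural to replace their attainable set by a convex one.

**Definition 2.** *For given $n$, $J$ and $q$, a relaxation is a convex set $\mathcal K_q\subset\mathbb R^\Omega\times\mathbb R^\Omega$ that contains $(\sum_td^t(p),\sum_td^t(p)^2)_{p\in\Omega}$ for every plan. It has size at most $S$ if it is an affine image of an affine section of a product of cones of total dimension at most $S$. Each factor must be a positive semidefinite cone or a closed convex cone of dimension at most three.*

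This includes linear, second-order cone, exponential cone, power cone and semidefinite formulations with any auxiliary variables. In particular, it includes the approach of Gaddy et al. (2018), in which the products $\mathbf w^t(\mathbf w^t)^{\mathsf T}$ are replaced by matrix variables. Given a delineation, the criteria are evaluated at a point of $\mathcal K_q$ through (1), with factors $\sigma$ and $\sigma^2$ in the OAR.

### 3.3. Results used without proof

A *formula* is a list of clauses, each a disjunction of three literals on distinct Boolean variables. Let $\mathrm{viol}(z)$ be the proportion of clauses violated by an assignment $z$. We call the formula *far from satisfiable* if $\mathrm{viol}(z)\ge1/10$ for all $z$.

**Lemma 1** (Håstad 2001). *It is NP-hard to distinguish satisfiable formulas from formulas that are far from satisfiable.*

**Lemma 2** (Grigoriev 2001, Schoenebeck 2008). *For every $\Delta$ there are a formula that is far from satisfiable and a linear functional $\tilde E$ on functions of its variables such that $\tilde E1=1$, $\tilde E\,\mathrm{viol}=0$, and $\tilde Eg^2\ge0$ for all polynomials $g$ of degree at most $\Delta$.*

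The *psd rank* of a nonnegative matrix is the least order of positive semidefinite matrices $A_i,B_j$ for which its entries are $\operatorname{tr}(A_iB_j)$. It is subadditive and is at most the nonnegative rank.

**Lemma 3** (Lee, Raghavendra & Steurer 2015). *Let $f:\{0,1\}^m\to\mathbb R_+$ not be a sum of squares of polynomials of degree at most $\Delta$. Form the matrix with entries $f(z_I)$, indexed by the $m$-element sets $I\subset\{1,\dots,M\}$ and by $z\in\{0,1\}^M$. For $M\ge2m$ its psd rank is at least $c_f(M/\log M)^{(\Delta-1)/2}$, where $c_f>0$ is independent of $M$.*

## 4. Results

### 4.1. Guarantee of the equal-fraction problem

Let $D^{(m)}(B)$ be the total dose that gives the tumour a BED of $B$ in $m$ equal fractions, and put

$$
\kappa_n(B)=\frac{D^{(n)}(B)}{D^{(1)}(B)}
=\frac{1+\sqrt{1+4B/\rho_T}}{1+\sqrt{1+4B/(n\rho_T)}}. \tag{4}
$$

Then $1<\kappa_n(B)<\sqrt n$, and $\kappa_n(B)\to\sqrt n$ as $B\to\infty$. For $\rho_T=10$ Gy, its value is 1.85 for $5\times10$ Gy and 2.69 for $30\times2$ Gy.

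In Appendix A we show that searching among equal-fraction plans has guarantee $\sqrt n$, for any dose deposition matrix and any number of OARs. For a minimum-BED prescription the guarantee improves to $\kappa_n(B)$. The search is a convex feasibility problem, provided that $\alpha^2n>2\beta$ in the case of a TCP prescription.

### 4.2. Optimality of this guarantee

Fix $D>0$, $\theta\ge1$, $\varepsilon>0$ and a sparing factor $\sigma$, and define $b$, as follows:

$$
\sigma\ge\theta\rho_O/\rho_T,\qquad b=\sigma D+\frac{\sigma^2D^2}{n\rho_O}. \tag{5}
$$

For $\theta=1$, the inequality is the condition of Mizuta et al. (2012) under which a fixed dose distribution is best delivered in many equal fractions. Theorem 2 of Appendix D states that, for a suitable fixed $J$, the following two kinds of planar instance are NP-hard to distinguish.

**(Y)** Some plan gives every tumour voxel the dose $D$ in one fraction and no dose in the others, while every OAR voxel receives $\sigma D/n$ in every fraction.

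**(N)** Every plan $\mathbf W$ with mean OAR BED at most $b$ satisfies $\overline{\mathrm{SF}}(\theta\mathbf W)\ge\mathrm{SF}_n(\theta D)-\varepsilon$.

Case (Y) is ideal spatiotemporal fractionation, with a uniform OAR BED of $b$. In case (N), a single open field is optimal to within $\varepsilon$: delivered in equal fractions, it has OAR BED $b$ and attains $\mathrm{SF}_n(\theta D)$.

Theorem 3 deduces that, unless P = NP, no polynomial-time method has a constant guarantee below $\kappa_n(B)$ at level $B$, or below $\sqrt n$ over all levels. This holds for both prescriptions and for each criterion in (2). **Both guarantees of Section 4.1 are therefore best possible.**

For $\rho_T=10$ Gy and $\rho_O=3$ Gy, condition (5) allows $\sigma=1$ whenever $\theta\le10/3$. This covers both schedules mentioned above, and all levels $B$ if $n\le11$.

As an example, take in addition $n=30$, $\alpha=0.3\ \mathrm{Gy}^{-1}$, $N_0=10^7$, $D=22.3$ Gy, $\theta=1$ and $\varepsilon=10^{-4}$. At the same OAR tolerance, the best TCP exceeds $0.99$ in case (Y) and is below $10^{-6}$ in case (N).

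### 4.3. Failure of compact convex relaxations

Theorem 4 of Appendix E needs no complexity assumption. Fix a finite exponent $a$, and take any family of relaxations whose size is polynomial in $q$. Then there is an instance of kind (N) for which the relaxation contains a point with

$$
\mathrm{gEUBED}_a\le b,\qquad \overline{\mathrm{SF}}\le\mathrm{SF}_1(D)+\varepsilon. \tag{6}
$$

The relaxation thus admits essentially the ideal outcome (Y) on an instance where spatiotemporal fractionation has essentially no benefit. Its worst-case gap, measured as in Definition 1, is at least $\kappa_n(B)$ at level $B$.

### 4.4. Two beams

The sharp thresholds use many beams. Appendix F shows that the exact problem is already NP-hard with two beams, for a minimum-BED prescription and a mean-BED bound, if $n\ge3$ and $\sigma<2\rho_O/\rho_T$.

## 5. Discussion and conclusions

Under its convexity condition, the reformulation of Hoffmann et al. (2008) is an optimal worst-case approximation to the larger problem in which every fraction has its own fluence map, unless P = NP. Compact conic relaxations in the sense of Definition 2 cannot improve, in the worst case, on the bound that it provides.

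These statements concern the worst case. The dose operator (3) is idealised, the number of beams in Theorems 2–4 is very large, and the tumour and the OAR are interleaved scattered sets. There is no conflict with the good performance that Gaddy et al. (2018) report on clinical cases. Rather, a theoretical explanation of that performance must use further properties, such as regular anatomy, lateral scatter or a small number of beams.

Two cases are not fully settled here. Relaxations tailored to the delineation are limited only by the conditional Theorem 2. For a TCP prescription at a single fixed level, we locate the threshold only between $\kappa_n(B)$ and $\sqrt n$, although the factor $\kappa_n(B)$ already secures the square of the prescribed TCP.

## Appendix A.

We first bound what is lost by averaging the fractions of a plan.

**Theorem 1.** *Suppose that a 1-feasible plan exists for a prescription at level $B$.*

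*(a) Some equal-fraction plan is $\sqrt n$-feasible.*

*(b) For a minimum-BED prescription, this plan is $\kappa_n(B)$-feasible. For a TCP prescription, multiplying it by $\kappa_n(B)$ gives $\overline{\mathrm{SF}}\le2e^{-\alpha B}$.*

*(c) For each $\theta$, finding a $\theta$-feasible equal-fraction plan is a convex problem, provided that $\alpha^2n>2\beta$ in the case of a TCP prescription.*

*Proof.* Let $\mathbf W$ be 1-feasible, and let $\overline{\mathbf W}$ use $n^{-1}\sum_t\mathbf w^t$ in every fraction. Since $D_k^2/n\le Q_k\le D_k^2$, every voxel satisfies

$$
\mathrm{BED}_k(\overline{\mathbf W})\le\mathrm{BED}_k(\mathbf W)\le\mathrm{BED}_k(\sqrt n\,\overline{\mathbf W}).
$$

This proves (a).

Put $\kappa=\kappa_n(B)$. The function $\kappa x+\kappa^2x^2/(n\rho_T)-x-x^2/\rho_T$ is concave and vanishes at $0$ and $D^{(1)}(B)$, so it is nonnegative between them. Treating $D_k\le D^{(1)}(B)$ and $D_k\ge D^{(1)}(B)$ separately, we obtain in every tumour voxel

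$$
\mathrm{BED}_k(\kappa\overline{\mathbf W})\ge\min\{\mathrm{BED}_k(\mathbf W),B\}.
$$

Both statements in (b) follow.

For equal fractions, minimum-BED and maximum-BED constraints are linear dose constraints. The remaining constraints have convex forms by Theorems 1, 4 and 6 of Hoffmann et al. (2008). □

## Appendix B.

We turn a formula into an abstract tumour and OAR, for the moment without geometry.

Choose an ordered pair $u$ of independent uniformly random clauses, and one of its six positions $i$ uniformly. Let $v$ be the variable in that position. A *label* $\ell\in\{1,\dots,7\}^2$ selects a satisfying assignment for each of the two clauses separately. Write $\ell_{u,i}$ for the bit that it assigns to position $i$.

Now take $r$ independent copies of this experiment, and keep the notation $u,i,v,\ell$ for the resulting $r$-tuples. There are $49^r$ labels, and $\ell_{u,i}\in\{0,1\}^r$. For $h(u,\ell)\ge0$ and $\nu\in\{0,1\}^r$, define

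$$
(\mathcal Gh)(v,\nu)=E\Big[\sum_{\ell:\,\ell_{u,i}=\nu}h(u,\ell)\,\Big|\,v\Big],\qquad
(\mathcal Mh)(u)=\sum_\ell h(u,\ell).
$$

The norms are $\|\mathcal Gh\|^2=E_v\sum_\nu(\mathcal Gh)^2$ and $\|\mathcal Mh\|^2=E_u(\mathcal Mh)^2$. The next inequality and its method of proof come from the approach of Dinur & Steurer (2014). We prove the version that we need.

**Lemma 4.** *There is an absolute constant $\lambda<1$ such that, for every formula that is far from satisfiable and every $h\ge0$, $\|\mathcal Gh\|^2\le\lambda^r\|\mathcal Mh\|^2$.*

*Proof.* Let $r=1$. Normalise $m=\mathcal Mh$ by $\|m\|=1$, and put $s^2=\operatorname{Var}m$. The two clauses $C_1,C_2$ are independent, and each contains position $i$ with probability $1/2$. Hence

$$
\operatorname{Var}E[m|v]\le\tfrac12\big(\operatorname{Var}E[m|C_1]+\operatorname{Var}E[m|C_2]\big)\le s^2/2.
$$

Since $\sum_\nu(\mathcal Gh)(v,\nu)=E[m|v]$, we get

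$$
\|\mathcal Gh\|^2\le1-s^2/2. \tag{B.1}
$$

In particular, $\|\mathcal Gh'\|\le\|\mathcal Mh'\|$ for all $h'\ge0$.

Write $h=mh_0$, where each $h_0(u,\cdot)$ is a probability distribution. From $h\le h_0+|m-Em|\,h_0$ we obtain $\|\mathcal Gh\|\le\|\mathcal Gh_0\|+s$.

Let $z(v)$ maximise $(\mathcal Gh_0)(v,\cdot)$. Then $\|\mathcal Gh_0\|^2$ is at most the probability that $\ell_{u,i}=z(v)$ when $\ell$ is drawn from $h_0(u,\cdot)$. On a clause violated by $z$, every label disagrees with $z$ in at least one of the three positions. Thus $\|\mathcal Gh_0\|^2\le1-1/30$, and $\|\mathcal Gh\|\le1-1/60+s$. Use this bound if $s\le1/120$, and (B.1) otherwise. This gives $\lambda=1-1/28800$.

For general $r$, the two operators are tensor powers of those for $r=1$, which preserve nonnegativity. Replace the factors $\mathcal G$ by $\mathcal M$ one at a time, applying the case $r=1$ with the other coordinates fixed. □

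Let $\gamma\in(0,1)$ be rational and let $H$ be a multiple of $n$. Beams are indexed by $j=(e,\ell)$, where $e\in\{1,\dots,H\}$ is called a *slot* and $\ell$ is a label. Thus $J=49^rH$.

A *type* is a pair $(u,t)$ with $t\in\{1,\dots,n\}$, and $\mathcal Y$ is the set of types. A *pattern* is an element $y\in\mathcal Y^J$. Weights $\omega_j:\mathcal Y\to\mathbb R_+$ give a pattern the dose $d_\omega(y)=\sum_j\omega_j(y_j)$.

To generate a pattern, draw $v$, and then draw pairs $(u_e,i_e)$ from the law of $(u,i)$ given $v$. Independently of these, draw colourings $c_e:\{0,1\}^r\to\{1,\dots,n\}$. Set

$$
y_{(e,\ell)}=\big(u_e,\;c_e(\ell_{u_e,i_e})\big).
$$

We use three versions of this construction.

- Under $\mu_T$, the pairs are independent given $v$, and $c_1=\dots=c_H$ is a uniformly random colouring.
- Under $\mu_1$, the pairs are independent given $v$. Independently for each $\nu$, the sequence $(c_e(\nu))_e$ is uniform among those that contain each colour $H/n$ times.
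- Under $\mu_2$, the colourings are as under $\mu_1$, but all the pairs $(u_e,i_e)$ coincide.

Put $\mu_O=(1-\gamma)\mu_1+\gamma\mu_2$. For fixed $n,r,H,\gamma$, these distributions are computable in time polynomial in the length of the formula.

For an assignment $z$ and a fraction $t$, define weights $\omega^{z,t}$ as follows. Put $\omega^{z,t}_{(e,\ell)}(u,t')=1/H$ if $t'=t$, $z$ satisfies all clauses of $u$, and $\ell$ is the label induced by $z$. All other weights are zero.

**Lemma 5.** *For $n\ge2$ and $0<\eta<1$, there are $r,H,\gamma$, independent of the formula, with the following properties.*

*(a) The distributions $\mu_T$ and $\mu_O$ have the same marginal on each coordinate. Under both, each of the $2rH$ clauses in $u_1,\dots,u_H$ is uniform on the formula.*

*(b) For $y$ in either support, the entries of $(d_{\omega^{z,t}}(y))_{t=1}^n$ sum to at most 1. If $z$ satisfies all clauses in $y$, this vector is a unit coordinate vector for $y\in\operatorname{supp}\mu_T$, and is $(1/n,\dots,1/n)$ for $y\in\operatorname{supp}\mu_O$.*

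*(c) If the formula is far from satisfiable, then*

$$
E_{\mu_T}d_\omega^2\le(1+\eta)E_{\mu_O}d_\omega^2\qquad\text{for all }\omega\ge0. \tag{B.2}
$$

*Proof.* Choose $\gamma$, $r$ and $H$, in this order, such that

$$
(1-\gamma)^{-2}\le1+\eta,\qquad n\lambda^r\le\gamma,\qquad H\ge n2^r/\gamma.
$$

A single slot has the same law in all three versions, and $u_e$ has the law of $u$. This gives (a).

For (b), each slot contributes at most $1/H$ in total. If $z$ satisfies its clauses, slot $e$ contributes exactly $1/H$, in fraction $c_e(z(v))$. These fractions coincide under $\mu_T$ and are equally distributed under $\mu_1$ and $\mu_2$.

For (c), let $F_e=\sum_\ell\omega_{(e,\ell)}(y_{(e,\ell)})$, so that $d_\omega=\sum_eF_e$. Define

$$
m_e(u)=\frac1n\sum_{\ell,t}\omega_{(e,\ell)}(u,t),\qquad m=\sum_em_e,
$$

$$
S_0=\sum_eEF_e^2,\qquad S_1=\sum_{e\ne e'}E_v\big(E[m_e|v]\,E[m_{e'}|v]\big).
$$

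The number $S_0$ is the same in all three versions.

Under $\mu_T$, the $F_e$ are independent given $v$ and the common colouring $c$. Let $g_e(v,c)$ be their conditional means, so that $E_cg_e=E[m_e|v]$. Then

$$
E_{\mu_T}d_\omega^2=S_0+S_1+E_v\sum_{e\ne e'}\operatorname{Cov}_c(g_e,g_{e'})
\le S_0+S_1+E_v\operatorname{Var}_c\Big(\sum_eg_e\Big).
$$

Put $h_t(u,\ell)=\sum_e\omega_{(e,\ell)}(u,t)$ and $h=\sum_th_t$, so that $\mathcal Mh=nm$. For fixed $v$, the sum $\sum_eg_e=\sum_\nu(\mathcal Gh_{c(\nu)})(v,\nu)$ has independent terms. Its expected variance is therefore at most

$$
n^{-1}\sum_t\|\mathcal Gh_t\|^2\le n^{-1}\|\mathcal Gh\|^2\le n\lambda^r\|m\|^2,
$$

by Lemma 4. Hence

$$
E_{\mu_T}d_\omega^2\le S_0+S_1+\gamma\|m\|^2. \tag{B.3}
$$

Under $\mu_1$ and $\mu_2$, and for $e\ne e'$, each value of $(c_e(\nu),c_{e'}(\nu))$ has probability at least $(1-n/H)/n^2$. The law of $(c_e,c_{e'})$ is thus pointwise at least $1-\gamma$ times the uniform law. All weights are nonnegative and $EF_e^2\ge\|m_e\|^2$, so

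$$
E_{\mu_1}d_\omega^2\ge(1-\gamma)(S_0+S_1),\qquad E_{\mu_2}d_\omega^2\ge(1-\gamma)\|m\|^2.
$$

It follows that $E_{\mu_O}d_\omega^2\ge(1-\gamma)^2(S_0+S_1+\gamma\|m\|^2)$. Comparison with (B.3) proves (c). □

## Appendix C.

We next realise the patterns by points and lines. Each bixel is assigned a type $\tau_j(x)$, so each point has a pattern $\tau(p)=(\tau_j(\pi_jp))_j$. The difficulty is that a plan may give different weights to bixels of the same type. The four-cycle count used to handle this is the standard test of quasi-randomness (Chung, Graham & Wilson 1989).

**Lemma 6.** *Fix $J\ge2$ and $0<\eta<1$. Given a set $\mathcal Y$ of size $L\ge2$, one can construct, in time polynomial in $L$, a grid $\Omega$, type maps $\tau_j$ and a partition $\Omega=\Omega_T\cup\Omega_O$ with the following property. From any rational distributions $\mu_T,\mu_O$ on $\mathcal Y^J$, one can compute in polynomial time a delineation $T\subset\Omega_T$, $O\subset\Omega_O$ such that:*

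*(a) The pattern of a uniformly random point of $T$ has law at most $2\mu_T$ pointwise, and likewise for $O$.*

*(b) If $\mu_T,\mu_O$ have the same coordinate marginals and satisfy (B.2), then all bixel weights in $[0,1]$ give*

$$
\langle d\rangle_T\le\langle d\rangle_O+\eta,\qquad
\langle d^2\rangle_T\le(1+\eta)\langle d^2\rangle_O+\eta. \tag{C.1}
$$

*Proof.* Implied constants depend only on $J$, and $E_p$ denotes the average over $\Omega$. For integers $R$ and $q$, put

$$
K=2RL^J,\qquad \delta=L^J/R+K^2q^{-1/8}.
$$

Choosing first $R$ and then $q$, both polynomial in $L$, we can make $\delta$ smaller than any given constant. Define the local average

$$
(\mathcal AF)(x)=\frac1{\lfloor\sqrt q\rfloor}\sum_{s=1}^{\lfloor\sqrt q\rfloor}F(x+J!\,s).
$$

Only $O(q)$ offsets $x$ occur below. Bixel weights are taken to be zero on lines that miss the grid.

*Step 1: choice of types.* Choose all types $\tau_j(x)\in\mathcal Y$ and marks $\xi(p)\in\{1,\dots,2R\}$ independently and uniformly. Patterns and marks divide the grid into $K$ classes

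$$
Z_{y,\xi}=\{p:\tau(p)=y,\ \xi(p)=\xi\}.
$$

Let $\chi_{j,y_j}$ be $L$ times the indicator of $\{x:\tau_j(x)=y_j\}$. For a class and two beams $j\ne j'$, put

$$
\phi(p)=\mathbf 1\{\xi(p)=\xi\}\prod_{l\ne j,j'}\mathbf 1\{\tau_l(\pi_lp)=y_l\}-L^2/K.
$$

This variable has mean zero and absolute value at most 1. Let $\Phi$ be the matrix with entry $\phi(p)$ in position $(\pi_jp,\pi_{j'}p)$ and zeros elsewhere. It has $O(q)$ rows and columns.

The trace of $(\Phi\Phi^{\mathsf T})^2$ is a sum of products of four entries, indexed by two rows and two columns. Every other $\pi_l$ is a linear combination of $\pi_j$ and $\pi_{j'}$ with both coefficients nonzero. Hence, for all but $O(q^3)$ index choices, the four points are distinct and no two share a line of another beam. Such a product has mean zero, so the expected trace is $O(q^3)$.

Also, $\mathcal A\chi_{j,y_j}(x)$ has mean 1 and variance $O(Lq^{-1/2})$. The nonnegative quantity

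$$
\mathcal D=\sum_{y,\xi}\sum_{j\ne j'}q^{-4}\operatorname{tr}\big[(\Phi\Phi^{\mathsf T})^2\big]
+\sum_j\sum_{y_j\in\mathcal Y}E_p\big(\mathcal A\chi_{j,y_j}(\pi_jp)-1\big)^2
$$

therefore has expectation $O(Kq^{-1/2})$.

After expansion, $\mathcal D$ has polynomially many terms, each depending on at most $4J$ random choices. Its conditional expectations are thus computable in polynomial time. Fix the choices one at a time without increasing the conditional expectation. This yields, deterministically, types and marks with $\mathcal D=O(Kq^{-1/2})$.

*Step 2: averages over a class.* Let $Z=Z_{y,\xi}$, and let $f,g$ take values in $[0,1]$. By the definition of $\phi$,

$$
\Big|K\,E_p\big[\mathbf 1_Z(p)f(\pi_jp)g(\pi_{j'}p)\big]
-E_p\big[(\chi_{j,y_j}f)(\pi_jp)\,(\chi_{j',y_{j'}}g)(\pi_{j'}p)\big]\Big|
=O(K\|\Phi\|/q).
$$

The spectral norm satisfies $\|\Phi\|\le q\mathcal D^{1/4}$, so this error is $O(\delta)$.

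For $1\le s,s'\le\sqrt q$, the vector whose projections under $\pi_j,\pi_{j'}$ are $J!\,s$ and $J!\,s'$ is integral and has length $O(\sqrt q)$. Translating the grid by it changes the second average above by $O(L^2q^{-1/2})$. Averaging over $s$ and $s'$ gives

$$
K\,E_p\big[\mathbf 1_Z(p)f(\pi_jp)g(\pi_{j'}p)\big]
=E_p\big[\mathcal A(\chi_{j,y_j}f)(\pi_jp)\;\mathcal A(\chi_{j',y_{j'}}g)(\pi_{j'}p)\big]+O(\delta). \tag{C.2}
$$

The bound on $\mathcal D$ also gives

$$
L\,E_p\big|\mathcal A\chi_{j,y_j}(\pi_jp)-1\big|=O(\delta). \tag{C.3}
$$

Taking $f=g=1$ shows that $K|Z|/q^2=1+O(\delta)$.

Given bixel weights in $[0,1]$, define for each $p$ the nonnegative functions on types

$$
\omega_j^p(y_j)=\mathcal A(\chi_{j,y_j}w_j)(\pi_jp),\qquad
\psi_j^p(y_j)=\mathcal A(\chi_{j,y_j}w_j^2)(\pi_jp).
$$

By (C.2) and (C.3), the averages over $Z$ of $w_j$, $w_j^2$ and $w_jw_{j'}$ are, up to $O(\delta)$,

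$$
E_p\,\omega_j^p(y_j),\qquad E_p\,\psi_j^p(y_j),\qquad E_p\big[\omega_j^p(y_j)\,\omega_{j'}^p(y_{j'})\big], \tag{C.4}
$$

respectively.

*Step 3: the delineation.* Let $\Omega_T=\{p:\xi(p)\le R\}$, let $\Omega_O$ be its complement, and put

$$
T=\{p:\xi(p)\le R\mu_T(\tau(p))\},\qquad
O=\{p:0<\xi(p)-R\le R\mu_O(\tau(p))\}.
$$

The set $T$ contains $\lfloor R\mu_T(y)\rfloor$ classes of pattern $y$. All classes have the same size up to a factor $1+O(\delta)$, and $L^J/R\le\delta$. Hence the pattern law of $T$ is at most $(1+O(\delta))\mu_T$, and lies within $O(\delta)$ of $\mu_T$ in total variation. The same holds for $O$, which proves (a).

The class averages lie in $[0,1]$, so (C.4) yields

$$
\langle d\rangle_T=E_pE_{\mu_T}d_{\omega^p}+O(\delta),\qquad
\langle d^2\rangle_T=E_pE_{\mu_T}d_{\omega^p}^2+V+O(\delta),
$$

where

$$
V=\sum_jE_pE_{\mu_T}\big[\psi_j^p(y_j)-\omega_j^p(y_j)^2\big].
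$$

The corresponding formulas hold for $O$. As the coordinate marginals agree, they have the same first moment and the same $V$.

The Cauchy–Schwarz inequality gives $\omega_j^p(y_j)^2\le\psi_j^p(y_j)\,\mathcal A\chi_{j,y_j}(\pi_jp)$. Together with $\psi_j^p\le L$ and (C.3), this shows that $V\ge-O(\delta)$. Applying (B.2) to each $\omega^p$ and taking $\delta$ small enough proves (C.1). □

## Appendix D.

We now pass from moments of the dose to the radiobiological criteria.

**Theorem 2.** *Fix $n\ge2$, the LQ parameters, $D>0$, $\theta\ge1$, $\varepsilon>0$, and $\sigma,b$ as in (5). There is a $J$ for which it is NP-hard to distinguish planar instances with $J$ beams that satisfy (Y) from those that satisfy (N).*

*Proof.* Choose $\Gamma>0$ with $e^{-\alpha\Gamma}\le\varepsilon/2$. Let $\eta>0$ be small in terms of $\Gamma$ and the fixed parameters. Apply Lemma 5 to a formula, and then Lemma 6 to the resulting distributions. This takes polynomial time, and $J$ does not depend on the formula.

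If $z$ satisfies the formula, take $w_j^t(x)=D\,\omega_j^{z,t}(\tau_j(x))$. Lemmas 5(b) and 6(a) give (Y).

Suppose that the formula is far from satisfiable, so that (C.1) holds. Let $\mathbf W$ have mean OAR BED at most $b$, and obtain $\mathbf W'$ by capping every weight at $\Gamma$. This does not increase any BED. A tumour voxel affected by the cap still receives at least $\Gamma$ in some fraction, so

$$
\overline{\mathrm{SF}}(\theta\mathbf W)\ge\overline{\mathrm{SF}}(\theta\mathbf W')-\varepsilon/2. \tag{D.1}
$$

For $\mathbf W'$ put $m=\sum_t\langle d^t\rangle_O$ and $Q=\sum_t\langle(d^t)^2\rangle_O$, with $d^t$ as in (3). Then

$$
Q\ge m^2/n,\qquad m+\frac{\sigma Q}{\rho_O}\le D+\frac{\sigma D^2}{n\rho_O}.
$$

It follows that $m\le D$ and $Q\le\rho_Ob/\sigma^2$. By (5), the number $c=\theta\rho_O/(\sigma\rho_T)$ is at most 1. Therefore

$$
m+\frac{\theta Q}{\rho_T}=(1-c)m+c\Big(m+\frac{\sigma Q}{\rho_O}\Big)\le D+\frac{\theta D^2}{n\rho_T}.
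$$

Apply (C.1) to each fraction of $\mathbf W'/\Gamma$. The mean tumour BED of $\theta\mathbf W'$ is then at most

$$
\theta(m+n\eta\Gamma)+\frac{\theta^2}{\rho_T}\big[(1+\eta)Q+n\eta\Gamma^2\big]
\le\theta D+\frac{\theta^2D^2}{n\rho_T}+C\eta.
$$

Here $C$ depends only on $\Gamma$ and the fixed parameters, and in particular not on $J$. If $\alpha C\eta\le\varepsilon/2$, Jensen's inequality gives $\overline{\mathrm{SF}}(\theta\mathbf W')\ge\mathrm{SF}_n(\theta D)-\varepsilon/2$. With (D.1) this proves (N), and Lemma 1 completes the proof. □

**Theorem 3.** *Fix $n\ge2$, the LQ parameters, either type of prescription, and one OAR criterion from (2). Unless P = NP, no polynomial-time method has a constant guarantee $\theta<\kappa_n(B)$ at a fixed level $B$, or a constant guarantee $\theta<\sqrt n$ over all levels. For rational $\theta$, this holds on planar instances with a fixed number of beams and any fixed $\sigma\ge\theta\rho_O/\rho_T$.*

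*Proof.* Increasing $\theta$ slightly if necessary, we may assume that it is rational. If $\theta<\kappa_n(B)$, choose a rational $D>D^{(1)}(B)$ with $\theta D<D^{(n)}(B)$. Choose $\varepsilon>0$ such that

$$
\mathrm{SF}_1(D)+\varepsilon<e^{-\alpha B}<\mathrm{SF}_n(\theta D)-2\varepsilon. \tag{D.2}
$$

Run the method on the instances of Theorem 2, with OAR bound $b$.

In case (Y), a 1-feasible plan exists. By Section 2.2, the output $\mathbf W$ then has mean OAR BED at most $b$ and $\overline{\mathrm{SF}}(\theta\mathbf W)\le e^{-\alpha B}$. In case (N), every plan with mean OAR BED at most $b$ has $\overline{\mathrm{SF}}(\theta\mathbf W)>e^{-\alpha B}+\varepsilon$. Evaluating the mean BED exactly and $\overline{\mathrm{SF}}$ to accuracy $\varepsilon/3$ distinguishes the two cases.

The second assertion follows because $\kappa_n(B)\to\sqrt n$. □

## Appendix E.

The same construction gives an unconditional bound for relaxations. The passage from a conic representation to a matrix factorisation follows Gouveia, Parrilo & Thomas (2013).

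**Theorem 4.** *Take the parameters of Theorem 2, the number $J$ from its proof, and $1\le a<\infty$. For every family of relaxations $\mathcal K_q$ of size polynomial in $q$, there are a grid size $q$ and a delineation such that (N) holds and $\mathcal K_q$ contains a point satisfying (6).*

With $D$ and $\varepsilon$ as in (D.2), the relaxation thus reports the TCP prescription as attainable although no $\theta$-feasible plan exists.

*Proof.* Choose $0<D'<D$ with $\mathrm{SF}_1(D')<\mathrm{SF}_1(D)+\varepsilon$. Divide the two coordinates of $\mathcal K_q$ at each voxel by $D'$ and $D'^2$, respectively.

*Step 1: a relaxation of satisfiability.* Let $\mathcal C$ consist of all clauses on $M$ variables. Apply Lemma 6 with $\mathcal Y=\mathcal C^{2r}\times\{1,\dots,n\}$. This fixes $q=M^{O(1)}$, the types and the partition, simultaneously for all formulas on these variables.

Call $p\in\Omega_T$ *regular* if $\tau(p)$ lies in the support of $\mu_T$ for the formula $\mathcal C$. Define regular points of $\Omega_O$ likewise. The *ideal coordinates* are $(1,1)$ on $\Omega_T$ and $(1,1/n)$ on $\Omega_O$.

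For $\zeta\in\mathbb R_+^{\mathcal C}$ and regular $p$, let $\zeta(p)$ be the sum of $\zeta_C$ over the $2rH$ clauses in the pattern of $p$. Let $\mathcal P$ be the set of $\zeta\ge0$ for which some point of $\mathcal K_q$ has the following property: at every regular $p$, both coordinates lie in $[0,1]$ and are within $\zeta(p)$ of their ideal values.

The set $\mathcal P$ has size $S=M^{O(1)}$ in the sense of Definition 2. For each assignment $z$, it contains the indicator vector of the clauses that $z$ violates. This follows from Lemma 5(b), applied to the plan $w_j^t(x)=D'\omega_j^{z,t}(\tau_j(x))$.

*Step 2: this relaxation is weak.* Let $0<\delta<1/20$. We claim that, for some $M$, there are a formula that is far from satisfiable and a $\zeta\in\mathcal P$ whose average over the clauses of that formula is below $2\delta$.

Suppose not. Take the formula of Lemma 2, say on $m$ variables, and put $f=\mathrm{viol}-\delta$. Then $f\ge0$ and $\tilde Ef<0$, so Lemma 3 applies to $f$.

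Place a copy of this formula on each $m$-element set $I$ of the $M$ variables. By assumption, the average of $\zeta$ over each copy, minus $2\delta$, is an affine function that is nonnegative on $\mathcal P$.

In the conic representation of $\mathcal P$, replace the product of cones by its smallest face containing the feasible set. This face is again a product of cones of the permitted kinds, and Slater's condition now holds within its span. By conic duality, each of our affine functions equals a nonnegative constant plus the pairings of the cone variables with dual multipliers. Evaluate these identities at fixed lifts of the indicator vectors from Step 1. The matrix with entries $\mathrm{viol}(z_I)-2\delta$ becomes a sum of one matrix of psd rank at most $S+1$ and at most $S$ nonnegative matrices of rank at most three. All the summands have entries in $[0,1]$.

Consider one summand of rank at most three. Its row space, with the maximum norm, has an Auerbach basis: the basis vectors have norm 1, and the coordinates of each vector are bounded by its norm. In these coordinates, each row is a convex combination of the vertices of its cell in a lattice of mesh $\delta/(3S)$. Those vertices are within $\delta/S$ of the row, so they become nonnegative when $\delta/S$ is added to every entry. The summand plus the constant $\delta/S$ therefore has nonnegative rank at most $(6S/\delta+3)^3$.

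Adding the summands, we find that the matrix $f(z_I)$ has psd rank $O(S^4/\delta^3)$. This is a polynomial in $M$ whose degree does not depend on $\Delta$. For large $\Delta$, and then large $M$, it contradicts Lemma 3. The claim follows.

*Step 3: the instance.* Take the formula and the vector $\zeta$ from Step 2, and the delineation that Lemmas 5 and 6 give for this formula. The proof of Theorem 2 shows that (N) holds. All points of $T$ and $O$ are regular, and Lemmas 5(a) and 6(a) give

$$
\langle\zeta(p)\rangle_T\le8rH\delta,\qquad\langle\zeta(p)\rangle_O\le8rH\delta.
$$

Thus $\mathcal K_q$ contains a point whose coordinates on $T$ and $O$ lie in $[0,1]$ and differ from the ideal ones by at most $8rH\delta$ on average over each structure. Since $a$ is finite, its two criteria tend to their ideal values as $\delta\to0$, uniformly in the instance. These values are $\overline{\mathrm{SF}}=\mathrm{SF}_1(D')$ and

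$$
\mathrm{gEUBED}_a=\sigma D'+\frac{\sigma^2D'^2}{n\rho_O}<b.
$$

Hence (6) holds for small enough $\delta$. □

## Appendix F.

For the exact problem, a direct reduction with two beams suffices.

**Theorem 5.** *Fix $n\ge3$, $D>0$ and $\sigma<2\rho_O/\rho_T$. For planar instances with two beams, it is NP-hard to decide whether some plan has minimum tumour BED at least $B=D+D^2/\rho_T$ and mean OAR BED at most $\sigma D+\sigma^2D^2/(2\rho_O)$.*

*Proof.* Deciding whether an $n$-regular graph is $n$-edge-colourable is NP-complete (Leven & Galil 1983). Passing to line graphs, it is NP-hard to decide whether a regular graph is $n$-colourable.

Take a regular graph on the vertices $1,\dots,m$, and let $q=3m$. For each pair $(i,i')$ there is a grid point with $\pi_1=2m+i$ and $\pi_2=3m+i'$. Put it in $T$ if $i=i'$, and in $O$ if $i$ and $i'$ are adjacent.

Let $\mathbf x_i,\mathbf y_i\in\mathbb R_+^n$ list the weights, by fraction, of the two bixels through tumour voxel $i$. Then $Q_i=|\mathbf x_i+\mathbf y_i|^2$. Put $c=\sigma\rho_T/(2\rho_O)<1$. By regularity of the graph, the mean OAR BED equals

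$$
\sigma\big\langle(1-c)D_i+c\,\mathrm{BED}_i\big\rangle_T
+\frac{\sigma^2}{2\rho_O}\big\langle|\mathbf x_i-\mathbf y_i|^2\big\rangle_T
+\frac{2\sigma^2}{\rho_O}\big\langle\mathbf x_i\cdot\mathbf y_{i'}\big\rangle_O.
$$

The prescription implies $D_i\ge D$. The first term is therefore at least $\sigma[(1-c)D+cB]$, which equals the OAR bound.

A feasible plan must thus have $\mathbf x_i=\mathbf y_i\ne0$, with disjoint supports at adjacent vertices. Choosing one index from each support gives a proper $n$-colouring. Conversely, a proper colouring gives a feasible plan: assign weight $D/2$ to both bixels of vertex $i$ in the fraction given by its colour, and zero in the other fractions. □
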